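# DISTRIBUTION-FREE RATES FOR THE ELLIPSOID METRIC AND THE MINIMUM VOLUME ELLIPSOID

Claude

*Autonomous unpublished manuscript*

Davies' affine invariant metric compares two distributions on $\mathbb R^k$ by the mass they give to ellipsoids, allowing a small dilation. We show that for $n\ge k$ observations the minimax rate over all distributions in this metric is $\min\{(k/n)^{1/4},k/\sqrt n\}$. For the minimum volume ellipsoid the corresponding loss of coverage is at most of order $(k/n)^{1/3}$. For each fixed trimming proportion, a normal mixture attains this order when $Ck\le n\le ck^2$.

*Key words and phrases.* Minimum volume ellipsoid, affine invariant metrics, minimax lower bounds, high dimensions.

## 1. Introduction and notation.

**1.1. Introduction.** An ellipsoid in $\mathbb R^k$ has $k(k+3)/2$ parameters, and the usual guarantees for an ellipsoid fitted to data require a sample size of that order. If $\hat Q_n$ is the empirical measure of $n$ independent observations from $Q$, Vapnik–Červonenkis theory bounds $|\hat Q_n(E)-Q(E)|$ by $O_p(k/\sqrt n)$, uniformly over ellipsoids $E$ and distributions $Q$. Bounds of this kind underlie the distribution-free theory of minimum volume sets [Scott and Nowak (2006)]. This one is used in the recent work on confidence ellipsoids of Gao, Shan, Srinivas and Vijayaraghavan (2025). It applies in particular to the estimator of Rousseeuw (1985), the smallest ellipsoid $\hat E_n$ containing $h$ observations. It says nothing when $n\le k^2$.

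In his study of $\hat E_n$, Davies (1992) introduced a weaker distance. For $E=\{q_E\le1\}$ with $q_E(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$, put $E^\eta=\{q_E\le e^\eta\}$ and

$$D_\eta(Q_1,Q_2)=\sup_E\max\{Q_1(E)-Q_2(E^\eta),\;Q_2(E)-Q_1(E^\eta)\}.$$

His metric is $d_{\mathfrak E}=\inf\{\eta>0:D_\eta\le\eta\}$. The dilation was meant to represent measurement error. It played no part in his rate $d_{\mathfrak E}(\hat Q_n,Q)=O_p(n^{-1/2})$, which comes from $d_{\mathfrak E}\le D_0$. We ask how much the dilation gains when the dimension is taken into account.

In Section 2 we answer this up to absolute constants. For all $n\ge k$,

$$\inf_{\tilde Q_n}\sup_Q\mathbb E\,d_{\mathfrak E}(\tilde Q_n,Q)\asymp\sup_Q\mathbb E\,d_{\mathfrak E}(\hat Q_n,Q)\asymp\min\Big\{\Big(\frac kn\Big)^{1/4},\frac k{\sqrt n}\Big\},\tag{1}$$

where the infimum is over all estimators. Thus $n/k\to\infty$ is necessary and sufficient for uniform consistency, with no condition on moments or on the shape of the ellipsoids. On the other hand, no estimator enters the $n^{-1/2}$ regime before $n$ is of order $k^3$.

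For a single ellipsoid, possibly chosen from the data, we measure the loss of coverage by

$$\Delta_n(E)=\inf\{\eta>0:\hat Q_n(E)\le Q(E^\eta)+\eta\}\le d_{\mathfrak E}(\hat Q_n,Q).$$

In Section 3 we show that minimum volume ellipsoids do better than (1) guarantees. Their loss is $O_p((k/n)^{1/3})$, uniformly in $Q$ and $h$ and without a logarithmic factor. In Section 4 we construct an example showing that this cannot be improved if $h$ is about $(1-\varepsilon)n$ and $Ck\le n\le ck^2$, with $c$ and $C$ depending on $\varepsilon$. Up to the constants, this is the whole range in which the classical bound is void. Our upper bound remains smaller than $k/\sqrt n$ until $n=k^4$, but we do not know whether it is sharp between $k^2$ and $k^4$. These results concern coverage. They are distinct from Davies' $n^{-1/3}$ law, which concerns center and shape at a fixed elliptical model.

The closest result to the upper bound in (1) that we know is due to Cheng, Hsieh and Yeh (2016). For quadratic forms with eigenvalues in $[0,1]$, evaluated at unit vectors, they bound the fat-shattering dimension at additive margin $\eta$ by $O(k/\eta^2)$. No such normalization is available for an affine invariant metric. We use random projections instead, which Arriaga and Vempala (2006) applied to learning with a margin, and add a deconvolution that makes the reduction exact.

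Section 3 draws on several known ideas. The duality between covering ellipsoids and optimal designs is in Titterington (1975), and a version with bounded weights is in Gotoh and Takeda (2008). Nikolov (2015) rounds designs by independent sampling. Small subsets that nearly determine the volume of a covering ellipsoid are given by Kumar and Yıldırım (2005) and by Bhaskara, Mahabadi and Vakilian (2023). Such subsets do not determine which new points are covered, and a union bound over subsets in general costs a logarithm [Hanneke and Kontorovich (2019)]. Lemma 3 deals with the first difficulty. For the second we show that suitable subsets are abundant and average over them, in the manner of McAllester (1999).

**1.2. Notation.** Positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise. Ellipsoids are closed and nondegenerate, and $\mathfrak E$ is the set of all of them. We write $|\cdot|$ for determinants and cardinalities, $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $Qf$ for $\int f\,dQ$.

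Put $p=k+1$. To $x\in\mathbb R^k$ we always associate $y=(1,x^T)^T\in\mathbb R^p$, and likewise $y_i$ to $x_i$. For $E\in\mathfrak E$ define the positive definite matrix $A_E$ by

$$y^TA_Ey=1+kq_E(x).$$

Then $E=\{x:y^TA_Ey\le p\}$, and the volume of $E$ is proportional to $|A_E|^{-1/2}$. For probability weights $w_i$ on points $x_i$, put $M(w)=\sum w_iy_iy_i^T$. If $M(w)$ is nonsingular, then $M(w)^{-1}=A_{E(w)}$. Here $E(w)$ is the ellipsoid whose $\mu$ is the mean of $w$ and whose $\Sigma$ is $k$ times its covariance matrix.

For a $p\times p$ matrix $N$ with positive eigenvalues $\lambda_j$ we set

$$\beta(N)=\operatorname{tr}N-p-\log|N|=\sum_j\int_1^{\lambda_j}\frac{t-1}t\,dt\ \ge\ \sum_j\frac{(\lambda_j-1)^2}{2\max(1,\lambda_j)}.\tag{2}$$

For a class $\mathcal F$ of functions and independent random signs $\sigma_i$ we set

$$\rho(\mathcal F)=\sup_{n}\ \sup_{x_1,\dots,x_n}n^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_1^n\sigma_if(x_i)\Big|.$$

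This is subadditive, and it does not increase when $\mathcal F$ is multiplied by a fixed indicator. Symmetrization gives $\mathbb E\sup_{\mathcal F}|\hat Q_nf-Qf|\le2\rho(\mathcal F)/\sqrt n$. A class of sets of VC dimension $v\ge1$ has $\rho\le C\sqrt v$ [Vershynin (2018), Section 8.3]. The contraction principle says that replacing each $f(x_i)$ by $g_i(f(x_i))$, with $g_i$ $L$-Lipschitz and $g_i(0)=0$, multiplies the expected supremum by at most $2L$ [Ledoux and Talagrand (1991), Theorem 4.12]. We also use a standard consequence of Talagrand's inequality.

**LEMMA 1.** *Let $\mathcal F$ be a pointwise separable class of functions with values in $[0,1]$, and let $\alpha,z>0$. With probability at least $1-e^{-z}$, every $f\in\mathcal F$ with $\hat Q_nf\le\alpha$ satisfies*

$$Qf-\hat Q_nf\le C\Big(\frac{\rho(\mathcal F)}{\sqrt n}+\sqrt{\frac{\alpha z}n}+\frac zn\Big).$$

PROOF. See the Appendix. □

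## 2. The ellipsoid metric.

**2.1. The empirical measure.** Fix a smooth nonincreasing function $\psi$ equal to $1$ on $[-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\psi_{E,s}(x)=\psi\big(s^{-1}\log q_E(x)\big).$$

This is nondecreasing in $s$, and $1_E\le\psi_{E,s}\le1_{E^s}$.

**LEMMA 2.** *For $0<s\le1$ we have $\rho(\{\psi_{E,s}:E\in\mathfrak E\})\le C\sqrt k/s$.*

PROOF. Let $\mathfrak C_j$ consist of the sets $\{x:\|Bx+b\|^2\le1\}$, where $B$ is a $j\times k$ matrix and $b\in\mathbb R^j$. Membership is decided by one quadratic inequality in $jp$ parameters. The VC dimension is therefore at most $Cjp$ [Goldberg and Jerrum (1995), Theorem 2.2], and $\rho(\mathfrak C_j)\le C\sqrt{jk}$. We shall write $\psi_{E,s}$ as a signed mixture of indicators of such sets.

Let $\zeta_j=\log(\chi_j^2/j)$, so that $|\mathbb E\zeta_j|+\mathbb E\zeta_j^2\le C/j$. The operators $K_j\phi(v)=\mathbb E\phi(v+\zeta_j)$ are commuting contractions of $L^1(\mathbb R)$. Put $\phi_0(v)=-s^{-1}\psi'(v/s)$. By Taylor's formula,

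$$\|\phi_0-K_j\phi_0\|_1\le|\mathbb E\zeta_j|\,\|\phi_0'\|_1+\tfrac12\mathbb E\zeta_j^2\,\|\phi_0''\|_1\le\frac C{js^2}.$$

For $l\ge0$ let $j_l=16^l\lceil s^{-2}\rceil$ and $\phi_{l+1}=\phi_l-K_{j_l}\phi_l$. Commutativity gives

$$\|\phi_{l+1}\|_1\le2^l\|\phi_0-K_{j_l}\phi_0\|_1\le C8^{-l}.$$

Hence $\phi_0=\sum_lK_{j_l}\phi_l$ in $L^1$. Integrating from $\log q_E(x)$ to $\infty$, we obtain

$$\psi_{E,s}(x)=\sum_{l\ge0}\int\phi_l(v)\,\mathbb P\big(q_E(x)\chi^2_{j_l}\le j_le^v\big)\,dv.$$

If $G$ is a $j\times k$ standard normal matrix, $\|G\Sigma^{-1/2}(x-\mu)\|^2$ has the law of $q_E(x)\chi_j^2$. The probability in the $l$th term is thus, as a function of $x$, an average of indicators of sets in $\mathfrak C_{j_l}$. The quantity to be bounded is consequently at most

$$\sum_l\|\phi_l\|_1\,\rho(\mathfrak C_{j_l})\le C\sum_l8^{-l}4^l\sqrt k/s\le C\sqrt k/s.\qquad\square$$

**THEOREM 1.** *For every $Q$, all $n\ge k$ and $0<\eta\le1$,*

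$$\mathbb E\,D_\eta(\hat Q_n,Q)\le\frac C\eta\sqrt{\frac kn},\qquad \mathbb E\,d_{\mathfrak E}(\hat Q_n,Q)\le C\min\Big\{\Big(\frac kn\Big)^{1/4},\frac k{\sqrt n}\Big\}.$$

PROOF. We have $D_\eta(\hat Q_n,Q)\le\sup_E|(\hat Q_n-Q)\psi_{E,\eta}|$, so Lemma 2 gives the first claim. As $D_\eta$ is nonincreasing in $\eta$, $d_{\mathfrak E}\le\max(\eta,D_\eta)$, and we take $\eta=(k/n)^{1/4}$. Finally $d_{\mathfrak E}\le D_0$, and $\mathfrak E\subset\mathfrak C_k$ gives $\mathbb ED_0\le Ck/\sqrt n$. □

**2.2. Arbitrary estimators.** We now show that neither term in the minimum can be improved.

**THEOREM 2.** *For all $n\ge k\ge1$ and every estimator $\tilde Q_n$ whose values are probability measures,*

$$\sup_Q\mathbb E\,d_{\mathfrak E}(\tilde Q_n,Q)\ge c\min\{(k/n)^{1/4},k/\sqrt n\}.$$

PROOF. Let $k\ge2$ and $b=\min(k,\lceil2\sqrt{n/k}\,\rceil)$. Take $\lfloor k/b\rfloor$ disjoint blocks of $b$ coordinates. There are $H\ge kb/8$ pairs $i<j$ lying in a common block. For a vector $\sigma=(\sigma_{ij})$ of signs indexed by these pairs, let $S_\sigma$ be the symmetric matrix with these entries and zeros elsewhere.

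For random signs, each block of $S_\sigma$ has expected norm at most $C\sqrt b$ [Vershynin (2018), Section 4.4]. For a suitable $C_0\ge1$ it therefore has norm at most $C_0\sqrt b$ with probability at least $e^{-1/16}$. So a proportion at least $e^{-H/16}$ of all $\sigma$ satisfy $\|S_\sigma\|\le C_0\sqrt b$. A Hamming ball of radius $H/4$ contains a proportion at most $e^{-H/8}$. We can thus select $L\ge\max(2,e^{H/16})$ such vectors with mutual distances greater than $H/4$.

Put $\kappa=1/(2C_0\sqrt b)$ and $\tau=\min(1,\sqrt{H/(32n)})$. Let $Q_\sigma$ give mass $(1\pm\tau\sigma_{ij})/(2H)$ to $e_i\pm e_j$, where the $e_i$ are the coordinate vectors. For a selected $\sigma$ the set

$$E_\sigma=\{x:x^T(I_k-\kappa S_\sigma)x\le2(1-\kappa)\}$$

is an ellipsoid. Its quadratic form equals $2(1\mp\kappa\sigma_{ij})$ at $e_i\pm e_j$. Of the $2H$ support points, both $E_\sigma$ and $E_\sigma^\kappa$ therefore contain exactly the points $e_i+\sigma_{ij}e_j$. For any other selected $\sigma'$ it follows that $Q_\sigma(E_\sigma)-Q_{\sigma'}(E_\sigma^\kappa)\ge\tau/4$, and so

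$$d_{\mathfrak E}(Q_\sigma,Q_{\sigma'})\ge2r:=\min(\kappa,\tau/4).$$

The events $\Omega_\sigma=\{d_{\mathfrak E}(\tilde Q_n,Q_\sigma)<r\}$ are disjoint. If $U$ is uniform on the support points, some selected $\sigma$ has $U^n(\Omega_\sigma)\le1/L$. For this $\sigma$ the Cauchy–Schwarz inequality gives

$$Q_\sigma^n(\Omega_\sigma)\le\big((1+\tau^2)^n/L\big)^{1/2}\le L^{-1/4}\le2^{-1/4}.$$

The risk at $Q_\sigma$ is thus at least $cr$. By the choice of $b$, $r\ge c\min\{(k/n)^{1/4},k/\sqrt n\}$.

For $k=1$ the same argument applies with $H=1$, $L=2$, $\kappa=1$, support points $\pm1$ and $E_\sigma$ a short interval about $\sigma$. □

## 3. Coverage of the minimum volume ellipsoid.

Call $E\in\mathfrak E$ *minimal* if no ellipsoid of smaller volume contains at least as many observations. Every minimum volume ellipsoid is minimal, whatever the value of $h$.

Lemma 2 says that, at margin $s$, ellipsoids behave like a class of dimension $k/s^2$. We show that for minimal ellipsoids this drops to $k/s$.

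**3.1. Short descriptions.** For a positive definite $p\times p$ matrix $M$ put

$$B_M=\{x:y^TM^{-1}y\le12p\}.$$

We first consider ellipsoids for which $A_E$ is close to a fixed $M^{-1}$.

**LEMMA 3.** *For $0<s\le1$ and $b>0$,*

$$\rho\big(\{\psi_{E,s}1_{B_M}:\beta(A_EM)\le b\}\big)\le1+C\sqrt b/s.$$

PROOF. It suffices to consider points $x_1,\dots,x_n$ of $B_M$. Put $\theta_i=(pM)^{-1/2}y_i$, so that $\|\theta_i\|^2\le12$, and put $N=M^{1/2}A_EM^{1/2}$. Then $\psi_{E,s}(x_i)=g(\theta_i^TN\theta_i)$, where $g(u)=1$ for $u\le1$ and

$$g(u)=\psi\big(s^{-1}\log((pu-1)/k)\big),\qquad u\ge1.$$

The function $g$ is $C/s$-Lipschitz and vanishes on $[3,\infty)$.

Write $N-I_p=N_1+N_2$, where $N_1$ corresponds to the eigenvalues of $N$ not exceeding $2$ and $N_2\succeq0$ to the others. By (2), $\|N_1\|_F^2\le4b$ and $\operatorname{tr}N_2\le4b$. Since $I_p+N_1\succeq0$,

$$\psi_{E,s}(x_i)=g\Big(\|\theta_i\|^2+\theta_i^TN_1\theta_i+\min\big(\|N_2^{1/2}\theta_i\|^2,3\big)\Big).$$

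Subtracting $g(\|\theta_i\|^2)$ changes the expected supremum by at most $\sqrt n$. We apply the contraction principle to $g$ and then to $t\mapsto\min(t^2,3)$. What remains is at most $C/s$ times

$$\mathbb E\sup_{N_1}\Big|\sum\sigma_i\theta_i^TN_1\theta_i\Big|+\mathbb E\sup_{N_2}\Big|\sum\sigma_i\|N_2^{1/2}\theta_i\|\Big|.$$

The first term is at most $2\sqrt b\,\mathbb E\|\sum\sigma_i\theta_i\theta_i^T\|_F\le C\sqrt{bn}$.

For a standard normal vector $G$ we have $\|N_2^{1/2}\theta\|=\sqrt{\pi/2}\,\mathbb E|\theta^TN_2^{1/2}G|$ and $\mathbb E\|N_2^{1/2}G\|\le2\sqrt b$. The second term is therefore at most

$$C\sqrt b\ \mathbb E\sup_{\|v\|\le1}\Big|\sum\sigma_i|v^T\theta_i|\Big|\le C\sqrt{bn},$$

by one more contraction. □

Now fix observations $x_1,\dots,x_n$ and $0<s\le1$, and suppose that $m=\lceil2p/s\rceil\le n$. Let $I$ and $J$ be multisets of indices with $|I|=m$ and $|J|\le9p$, and put

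$$M_{I,J}=\frac1m\Big(\sum_{i\in I}y_iy_i^T+\sum_{i\in J}y_iy_i^T\Big).$$

We say that $(I,J)$ *describes* $E$ if $M=M_{I,J}$ is nonsingular, $\beta(A_EM)\le3ps$, and every observation in $E^1$ lies in $B_M$.

Let $\Pi$ be the following distribution of $I$. With probability $1/2$, $I$ is uniform over all multisets of size $m$. Otherwise it consists of $m$ independent uniform indices. The next lemma says that the more observations lie just outside a minimal ellipsoid, the more descriptions it has.

**LEMMA 4.** *Let $E$ be minimal and put $\alpha(E)=\max\{\hat Q_n(E^s\setminus E),m/n\}$. Then*

$$\Pi\{I:(I,J)\text{ describes }E\text{ for some }J\}\ge\tfrac12\big(\alpha(E)/e^2\big)^m.$$

PROOF. Let $S$ be the set of indices of the observations in $E^s$, and let $r$ of these observations lie outside $E$. By minimality the observations in $E$ affinely span $\mathbb R^k$.

Let $w$ maximize $|M(w)|$ among probability weights on $S$ with $w_i\le1/(r+1)$. Uniform weights are admissible, so $M(w)$ is nonsingular. Differentiating in the direction of any admissible $w'$ gives

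$$\sum w_i'\,y_i^TM(w)^{-1}y_i\le p.$$

Taking $w'$ uniform on $r+1$ indices shows that at most $r$ of the observations indexed by $S$ lie outside $E(w)$. Thus $\hat Q_n(E(w))\ge\hat Q_n(E)$, and minimality gives $|A_EM(w)|\ge1$.

Draw $m$ independent indices from $w$ to form $I$, and put $W=|A_EM_{I,\varnothing}|$. By the Cauchy–Binet formula,

$$\mathbb EW=|A_EM(w)|\prod_{j=0}^{p-1}\Big(1-\frac jm\Big)\ge e^{-p^2/m}\ge e^{-ps/2}.$$

Also $\operatorname{tr}(A_EM_{I,\varnothing})\le pe^s$, so that $W\le e^{ps}$. Hence

$$\mathbb P(W\ge e^{-ps})\ge\frac{e^{-ps/2}-e^{-ps}}{e^{ps}-e^{-ps}}\ge\tfrac14e^{-3ps/2}\ge e^{-2m}.$$

On this event

$$\beta(A_EM_{I,\varnothing})\le p(e^s-1)+ps\le3ps.\tag{3}$$

Each sequence of $m$ indices has probability at most $(r+1)^{-m}$. So at least $e^{-2m}(r+1)^m$ of the $n^m$ sequences satisfy (3). In particular, so does at least one multiset, and there are at most $(e^2n/m)^m$ multisets. The $\Pi$-measure of (3) is therefore at least $\frac12(\alpha(E)/e^2)^m$.

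It remains to find $J$ when $I$ satisfies (3). Start with $J=\varnothing$. While some observation in $E^1$ lies outside $B_M$, where $M=M_{I,J}$, add its index to $J$. Each step increases $\operatorname{tr}(A_EM)$ by at most $ep/m$. As $p/m\le1/2$, it increases $\log|M|$ by at least

$$\log(1+12p/m)\ge(2\log7)\,p/m\ge(e+1)\,p/m.$$

Thus $\beta(A_EM)$ falls by at least $p/m$. Since $\beta\ge0$, the procedure stops after at most $3sm\le9p$ steps, and $(I,J)$ then describes $E$. □

**3.2. The upper bound.** A thinly occupied shell around $E$ contributes little variance, whereas a well occupied one provides many descriptions. These two effects together remove the logarithm.

**THEOREM 3.** *Let $Q$ be arbitrary, $n\ge k$ and $0<\eta\le(k/n)^{1/3}$. With probability at least $1-\exp(-k/\sqrt\eta)$, every minimal ellipsoid $E$ satisfies*

$$Q(E^\eta)\ge\hat Q_n(E)-C\sqrt{\frac k{n\eta}}.$$

PROOF. We may assume $k/(n\eta)\le1/60$, since the claim is otherwise trivial. Put $s_l=2^l\eta$, and let $L\ge0$ be the largest integer with $s_L\le\sqrt\eta$. Put $b_{E,s}=\psi_{E,s}-\psi_{E,s/2}$, so that $0\le b_{E,s}\le1_{E^s\setminus E}$. Then

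$$\hat Q_n(E)-Q(E^\eta)\le(\hat Q_n-Q)\psi_{E,\eta}=(\hat Q_n-Q)\psi_{E,s_L}+\sum_{l=1}^L(Q-\hat Q_n)b_{E,s_l}.\tag{4}$$

Apply Lemma 1 to the functions $1-\psi_{E,s_L}$, with $\alpha=1$ and $z=2k/\eta$. By Lemma 2, the first term on the right of (4) is at most $C\sqrt{k/(n\eta)}$ for all $E$, except with probability $e^{-2k/\eta}$.

Now fix $s=s_l$ and $m=\lceil2p/s\rceil$. Note that $m\le5k/s\le n/12$. For positive definite $M$, let $\mathcal F_M$ consist of the functions

$$f_E=b_{E,s}1_{B_M}+\psi_{E,1}(1-1_{B_M}),\qquad\beta(A_EM)\le3ps.$$

They satisfy $b_{E,s}\le f_E\le1$. Lemmas 2 and 3 give

$$\rho(\mathcal F_M)\le C\sqrt{p/s}+C\sqrt k\le C\sqrt m.$$

Fix $I$, $J$ and a number $\alpha=2^{-j}$ in $[m/n,1]$. Put $z=C_1m\log(e/\alpha)$, where $C_1$ is an absolute constant chosen below. Then $\alpha z\le C_1m$ and $z/n\le2C_1\sqrt{m/n}$.

Condition on the at most $6m$ observations indexed by $I$ and $J$. This fixes $M=M_{I,J}$, and we need only consider nonsingular $M$. The other observations, of which there are at least $n/2$, remain independent with law $Q$. For $f\in\mathcal F_M$, their empirical mean of $f$ is at most $2\hat Q_nf$ and differs from $\hat Q_nf$ by at most $6m/n$. By Lemma 1, except with probability $e^{-z}$,

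$$(Q-\hat Q_n)f\le C\sqrt{m/n}\quad\text{for all }f\in\mathcal F_M\text{ with }\hat Q_nf\le\alpha.\tag{5}$$

Call $I$ *bad for* $\alpha$ if (5) fails for some $J$. There are $\binom{n+9p}{9p}$ choices of $J$, and the logarithm of this number is at most

$$Ck\log(en/k)\le Ck(n/k)^{1/6}\le Ck/\sqrt\eta\le Cm.$$

Each $I$ is therefore bad with probability at most $e^{Cm-z}$, where this $C$ does not depend on $C_1$. If $C_1$ is large enough, Markov's inequality gives

$$\mathbb P\Big(\Pi\{I\text{ bad for }\alpha\}\ge(\alpha/e^4)^m\Big)\le e^{Cm-z}(e^4/\alpha)^m\le\alpha e^{-2m}.$$

Summing over $\alpha$, we find that none of these events occurs, except with probability $2e^{-2m}$.

Suppose none occurs, and let $E$ be minimal. Choose $\alpha=2^{-j}$ with $\alpha(E)\le\alpha<2\alpha(E)$. Then $\frac12(\alpha(E)/e^2)^m\ge(\alpha/e^4)^m$. By Lemma 4, $E$ has a description $(I,J)$ with $I$ not bad for $\alpha$. For this description $f_E\in\mathcal F_M$. Moreover $f_E=b_{E,s}$ at every observation, because observations outside $B_M$ lie outside $E^1$. In particular $\hat Q_nf_E\le\alpha$, and (5) yields

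$$(Q-\hat Q_n)b_{E,s}\le(Q-\hat Q_n)f_E\le C\sqrt{k/(ns)}.$$

These bounds form a geometric series in (4), with sum at most $C\sqrt{k/(n\eta)}$. With $u=k/\sqrt\eta\ge1$, the total exceptional probability is at most

$$e^{-2u}+2\sum_{j\ge0}\exp(-2^{j+2}u)\le e^{-u}.\qquad\square$$

Theorem 3 yields tolerance regions of nearly optimal volume radius. Take $\eta=(k/n)^{1/3}$, and let $E_0$ be any fixed ellipsoid with $Q(E_0)\ge h/n+\eta$. By Hoeffding's inequality, $E_0$ contains at least $h$ observations except with probability $e^{-2n\eta^2}$. Outside the two exceptional events, whenever $\hat E_n$ exists,

$$Q(\hat E_n^\eta)\ge h/n-C\eta,\qquad\operatorname{vol}(\hat E_n^\eta)^{1/k}\le e^{\eta/2}\operatorname{vol}(E_0)^{1/k}.$$

## 4. An example.

We place equal masses near $m\asymp k/\eta$ random vertices of the cube. The volume needed to cover $t$ of the vertices depends almost entirely on $t$. The estimator therefore saves volume by covering fewer vertices, chosen among those that happen to be overrepresented in the sample. Enough of the omitted vertices remain outside after dilation.

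Put $\nu=p(p-1)/2$, and for a set $T$ of indices put $M_T=|T|^{-1}\sum_{i\in T}y_iy_i^T$.

**LEMMA 5.** *There are absolute constants $c_0$ and $C$ with the following property. Let $Cp\le m\le c_0p^{4/3}$, let $x_1,\dots,x_m$ be independent and uniform on $\{-1,1\}^k$, and let $S^*$ be a fixed set of $t\ge m/2$ indices. Then with probability at least $0.9$ the following hold:*

(a) *$\log|M_T|\ge-\nu/|T|-Cp^3/m^2$ for every $T$ with $|T|\ge0.998m$.*

(b) *Some ellipsoid $E^*$ containing all $x_i$, $i\in S^*$, has $\log|A_{E^*}|\ge\nu/t-Cp^3/m^2$.*

PROOF. See the Appendix. □

The next theorem includes the usual choices $h=[n/2]+1$ and $h=[(n+k+1)/2]$.

**THEOREM 4.** *For each $0<\varepsilon<1$ there is a $c=c(\varepsilon)\in(0,1)$ with the following property. Suppose that $|h-(1-\varepsilon)n|\le k$ and*

$$\max(k/n,\,k^{-1/3})\le\eta\le c(k/n)^{1/3}.\tag{6}$$

*Then there is a finite mixture $Q$ of nonsingular normal distributions such that, with probability at least $1/2$, every ellipsoid $\hat E_n$ of least volume containing at least $h$ observations satisfies*

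$$Q(\hat E_n^\eta)\le\frac hn-c\sqrt{\frac k{n\eta}}.$$

PROOF. Put

$$\varepsilon_0=\min(\varepsilon,10^{-3}),\quad a=\frac{1-\varepsilon}{1-\varepsilon_0},\quad m=\Big\lfloor\frac{c_1p}\eta\Big\rfloor,\quad\lambda=\frac{an}m,\quad\gamma=\lambda^{-1/2}.$$

By (6), $m\le c_1p^{4/3}$ and $\gamma^2\le2c_1/a$. Fix $c_1=c_1(\varepsilon)\le c_0$ so small that $11\gamma\le\varepsilon_0$ and $44c_1\le\varepsilon_0/128$. We then take $c$ small. Uniformly under (6), the quantities $k$, $n/k$ and $m/p$ tend to infinity as $c\to0$. So does $\gamma m/p$, since

$$(\gamma m/p)^2=m^3/(anp^2)\ge(c_1/2c)^3.$$

Choose $x_1,\dots,x_m$ as in Lemma 5, and for integers $R\ge1$ put

$$Q_R=\frac am\sum_{i=1}^m\mathcal N(x_i,R^{-2}I_k)+(1-a)\,\mathcal N(0,R^2I_k).$$

We generate the samples for all $R$ together. Each observation receives a label, equal to $i\in\{1,\dots,m\}$ with probability $a/m$ and to $0$ otherwise, and an independent standard normal vector $G$. The observation is $x_i+G/R$ if its label is $i\ge1$, and $RG$ if its label is $0$. Let $n_i$ be the number of observations with label $i$.

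*The counts.* With probability at least $0.99$ we have $\sum_1^m(n_i-\lambda)^2\le100an$. Note that $\gamma an=\sqrt{man}=m/\gamma\ge2k$. The Cauchy–Schwarz inequality then shows that, for all $S\subset\{1,\dots,m\}$,

$$\sum_{i\in S}n_i\ge h-k\quad\text{implies}\quad|S|\ge(1-\varepsilon_0-11\gamma)m\ge0.998m.\tag{7}$$

Fix $r=\lceil\varepsilon_0(1+\gamma/8)m\rceil$ disjoint pairs of labels. Obtain $S^*$ from $\{1,\dots,m\}$ by deleting a label with the smaller count from each pair, and put $t=m-r$.

The difference $Z$ of two counts has $\mathbb EZ^2=2\lambda$ and $\mathbb EZ^4\le2\lambda+12\lambda^2\le14\lambda^2$. Hence

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt\lambda/2.$$

It follows that

$$\mathbb E\sum_{i\in S^*}n_i\ge an-r\lambda(1-\gamma/4)\ge(1-\varepsilon)n+\varepsilon_0\gamma an/8-\lambda.$$

Changing one label changes this sum by at most $1$, so its variance is at most $n$ by the Efron–Stein inequality. Each of $\lambda$, $k$ and $\sqrt n$ is $o(\gamma an)$ as $c\to0$. Therefore, with probability at least $0.99$,

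$$\sum_{i\in S^*}n_i\ge h.\tag{8}$$

The set $S^*$ is independent of the $x_i$. So (7), (8) and the conclusions of Lemma 5 hold together with probability at least $0.88$. We work on this event.

*The covered vertices.* Let $E$ be any ellipsoid of volume at most that of $E^*$ for which $S=\{i:x_i\in E\}$ satisfies $\sum_Sn_i\ge h-k$. We claim that

$$|\{i:x_i\in E^\eta\}|\le(1-\varepsilon_0-\varepsilon_0\gamma/16)m.\tag{9}$$

If not, $E^\eta$ contains $x_i$ for at least $t_1=t+\lceil\varepsilon_0\gamma m/16\rceil$ indices $i$, where $0.998m\le t_1\le(1-\varepsilon_0)m$. Choose a set $T$ of $t_1$ of these indices, with as many as possible in $S$. By (7), $|T\setminus S|\le11\gamma m$. Since $\beta\ge0$ and $\eta\le c_1p/m$,

$$\log|A_EM_T|\le\operatorname{tr}(A_EM_T)-p\le k(e^\eta-1)\frac{11\gamma m}{t_1}\le44c_1\frac{\gamma p^2}m.$$

On the other hand $|A_E|\ge|A_{E^*}|$, so Lemma 5 gives

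$$\log|A_EM_T|\ge\frac\nu t-\frac\nu{t_1}-\frac{Cp^3}{m^2}\ge\Big(\frac{\varepsilon_0}{64}-\frac{Cp}{\gamma m}\Big)\frac{\gamma p^2}m.$$

For small $c$ these inequalities are incompatible, which proves (9).

*The limit $R\to\infty$.* Let $E_R$ be any minimum volume ellipsoid of the sample from $Q_R$. By (8), each fixed dilation of $E^*$ eventually contains $h$ observations. Hence $\limsup\operatorname{vol}(E_R)\le\operatorname{vol}(E^*)$.

Almost surely, any $k+1$ observations with label $0$ span a simplex whose volume tends to infinity. For large $R$, therefore, $E_R$ contains at least $h-k$ observations with nonzero labels. By (7) and Lemma 5(a), the corresponding vertices affinely span $\mathbb R^k$. So $E_R$ contains a ball of fixed radius lying in a fixed bounded set. As their volumes are bounded, the $E_R$ eventually stay in a compact subset of $\mathfrak E$.

Every limit point $E$ satisfies the hypotheses of (9). Along a subsequence converging to $E$, the contribution to $Q_R(E_R^\eta)$ of the diffuse component tends to $0$. So does that of each vertex outside the closed set $E^\eta$. Consequently

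$$\limsup_{R\to\infty}Q_R(E_R^\eta)\le1-\varepsilon-a\varepsilon_0\gamma/16.$$

Now $k/n=o(\gamma)$ and $\gamma^2\ge c_1k/(2n\eta)$. For small $c$ the right-hand side is thus strictly less than $h/n-c\sqrt{k/(n\eta)}$. By Fubini's theorem we can fix the $x_i$ so that the event considered has probability at least $0.88$. A sufficiently large $R$ then gives the required $Q$. □

**COROLLARY.** *Fix $0<\varepsilon<1$ and let $|h-(1-\varepsilon)n|\le k$. There are constants $c$ and $C$, depending only on $\varepsilon$, such that for $Ck\le n\le ck^2$,*

$$c(k/n)^{1/3}\le\sup_Q\mathbb E\,\Delta_n(\hat E_n)\le C(k/n)^{1/3},$$

*where the supremum is over all distributions with a density.*

PROOF. Use Theorem 3 with $\eta=(k/n)^{1/3}$, noting that $\Delta_n\le1$ and $\exp(-k/\sqrt\eta)\le2\eta$. This gives the upper bound. With the constant $c$ of Theorem 4, the value $\eta=c(k/n)^{1/3}$ satisfies (6) when $c^{-3/2}k\le n\le c^3k^2$. For this value $c\sqrt{k/(n\eta)}>\eta$, so $\Delta_n(\hat E_n)\ge\eta$ with probability at least $1/2$. □

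## APPENDIX

**Proof of Lemma 1.** Theorem 2.1 of Bartlett, Bousquet and Mendelson (2005) gives the following. If $\mathcal G$ is a class of $[0,1]$-valued functions with variances at most $r$, then with probability at least $1-e^{-z}$,

$$\sup_{g\in\mathcal G}(Q-\hat Q_n)g\le4\rho(\mathcal G)/\sqrt n+\sqrt{2rz/n}+2z/n.\tag{10}$$

Take $r=2\alpha+32(\rho(\mathcal F)/\sqrt n+z/n)$ and

$$\mathcal G=\{uf:f\in\mathcal F,\ 0\le u\le1,\ uQf\le r\}.$$

Then $\rho(\mathcal G)\le\rho(\mathcal F)$, and the right-hand side of (10) is at most $r/2$. If $Qf>r$, applying (10) to $rf/Qf$ gives $\hat Q_nf\ge Qf/2>\alpha$. Every $f$ with $\hat Q_nf\le\alpha$ therefore belongs to $\mathcal G$, and (10) proves the lemma. □

**Proof of Lemma 5(a).** The hypotheses make $p$ and $m/p$ as large as we wish. They also imply that $1$, $p/\sqrt m$ and $m/p$ are all at most $p^3/m^2$.

Fix $T$, and let $\xi_1,\dots,\xi_p$ be the columns of the matrix with rows $y_i^T$, $i\in T$. The first column consists of ones and the others of independent signs. Let $P_j$ be the projection onto the span of $\xi_1,\dots,\xi_{j-1}$, and put $Z_j=\|P_j\xi_j\|^2$. Gram–Schmidt orthogonalization gives

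$$|M_T|=\prod_{j=1}^p\big(1-Z_j/|T|\big).\tag{11}$$

Let $G$ be an independent standard normal vector and $0<u<1/2$. Conditionally on the earlier columns,

$$\mathbb Ee^{uZ_j}=\mathbb E\exp\big(\sqrt{2u}\,\xi_j^TP_jG\big)\le\mathbb Ee^{u\|P_jG\|^2}\le(1-2u)^{-(j-1)/2}.$$

Thus $\sum Z_j$ obeys the Chernoff bound for $\chi^2_\nu$: it exceeds $\nu+2\sqrt{\nu z}+2z$ with probability at most $e^{-z}$. Taking $u=1/4$ also gives

$$\mathbb E\exp\Big(\tfrac14\sum_j(Z_j-2p)_+\Big)\le\big(1+(2/e)^{p/2}\big)^p\le2.$$

Hence, except with probability $3e^{-m/16}$,

$$\sum Z_j\le\nu+p\sqrt m+m,\qquad\sum(Z_j-2p)_+\le m/4.$$

There are at most $e^{m/32}$ sets $T$ with $|T|\ge0.998m$, so these inequalities hold for all of them with probability at least $0.99$. They imply $Z_j\le|T|/2$ and $\sum Z_j^2\le8p^3+m^2$. Part (a) follows from (11) and the inequality $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$. □

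**Proof of Lemma 5(b).** All indices $i,l$ range over $S^*$. Put $M=M_{S^*}$ and $V=tM$. We establish four estimates and then compare the optimal weights with uniform weights.

The matrix $y_iy_i^T$ has the same law as if all $p$ entries of $y_i$ were independent signs. As $t/p$ is large, the covariance bound for sub-Gaussian vectors [Vershynin (2018), Theorem 4.6.1] gives, with probability at least $0.99$,

$$\|M-I_p\|\le1/2.\tag{12}$$

Each of (13), (14) and (15) below holds on (12) outside a further event of probability $0.01$.

In (11) with $T=S^*$, the variables $Z_j-\operatorname{rank}P_j$ are martingale differences with variances at most $2p$. Under (12) the ranks sum to $\nu$. Chebyshev's inequality gives $\sum Z_j\ge\nu-Cp$, and so

$$\log|M|\le-\nu/t+C.\tag{13}$$

Next put $V_i=V-y_iy_i^T$ and $z_i=y_i^TV_i^{-1}y_i$. Under (12), $V_i\succeq(t/4)I_p$. Conditionally on any such $V_i$, the variable $z_i$ has mean $\operatorname{tr}V_i^{-1}$ and variance at most

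$$2\|V_i^{-1}-t^{-1}I_p\|_F^2\le32t^{-4}\|V_i-tI_p\|_F^2.$$

Moreover $\mathbb E\|V_i-tI_p\|_F^2\le p^2t$, and under (12)

$$0\le\operatorname{tr}V_i^{-1}-\operatorname{tr}V^{-1}\le\|V_i^{-1}y_i\|^2\le16p/t^2.$$

Markov's inequality therefore gives $\sum(z_i-\operatorname{tr}V^{-1})^2\le Cp^2/t^2$. Since $\ell_i:=y_i^TM^{-1}y_i=tz_i/(1+z_i)$, there is a number $\bar\ell$ with

$$\sum(\ell_i-\bar\ell)^2\le Cp^2.\tag{14}$$

Let $\Theta$ have zero diagonal and off-diagonal entries

$$\Theta_{il}=(y_i^Ty_l)^2-p=2\sum_{a<b}y_{ia}y_{ib}y_{la}y_{lb}.$$

The $\nu$ variables $y_{ia}y_{ib}$, $a<b$, are orthonormal. In the expansion of $\mathbb E\operatorname{tr}\Theta^4$, each term with four distinct indices therefore equals $16\nu$. There are at most $2t^3$ other nonzero terms, and by Hölder's inequality each is at most $\mathbb E\Theta_{il}^4\le Cp^4$. Thus

$$\mathbb E\operatorname{tr}\Theta^4\le8p^2t^4+Cp^4t^3\le Cc_0^3p^8.$$

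For small $c_0$, Markov's inequality gives $\|\Theta\|\le p^2/4$. Whenever $\sum v_i=0$ we then have

$$\Big\|\sum v_iy_iy_i^T\Big\|_F^2=p(p-1)\|v\|^2+v^T\Theta v\ge p^2\|v\|^2/4.\tag{15}$$

Now let $w$ maximize $|M(w)|$ over all probability weights on $S^*$, and put $E^*=E(w)$. As in Lemma 4, $y_i^TM(w)^{-1}y_i\le p$ for all $i$, so $E^*$ contains the required points. The $w$-average of these numbers is $p$, so equality holds whenever $w_i>0$. As $w_i\,y_i^TM(w)^{-1}y_i\le1$, we conclude that $w_i\le1/p$.

Put $v_i=w_i-1/t$ and $N=M^{-1/2}M(w)M^{-1/2}$. The bound on $w_i$ gives $\|N\|\le t/p$. By (12) and (15), $\|N-I_p\|_F\ge p\|v\|/3$. By (14),

$$\operatorname{tr}N-p=\sum v_i(\ell_i-\bar\ell)\le Cp\|v\|.$$

It follows from (2) that

$$\log|N|\le Cp\|v\|-\frac{p^3\|v\|^2}{18t}\le\frac{Ct}p.$$

Together with (13), this gives

$$\log|A_{E^*}|=-\log|M|-\log|N|\ge\nu/t-Cp^3/m^2.$$

The exceptional probabilities in (a) and (b) sum to at most $0.05$. □

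## REFERENCES

ARRIAGA, R. I. and VEMPALA, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Mach. Learn.* **63** 161–182.

BARTLETT, P. L., BOUSQUET, O. and MENDELSON, S. (2005). Local Rademacher complexities. *Ann. Statist.* **33** 1497–1537.

BHASKARA, A., MAHABADI, S. and VAKILIAN, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

CHENG, H.-C., HSIEH, M.-H. and YEH, P.-C. (2016). The learnability of unknown quantum measurements. *Quantum Inf. Comput.* **16** 615–656. arXiv:1501.00559.

DAVIES, L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.* **20** 1828–1843.

GAO, C., SHAN, L., SRINIVAS, V. and VIJAYARAGHAVAN, A. (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

GOLDBERG, P. W. and JERRUM, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

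GOTOH, J. and TAKEDA, A. (2008). Conditional minimum volume ellipsoid with application to multiclass discrimination. *Comput. Optim. Appl.* **41** 27–51.

HANNEKE, S. and KONTOROVICH, A. (2019). A sharp lower bound for agnostic learning with sample compression schemes. In *Proc. 30th Internat. Conf. Algorithmic Learning Theory*.

KUMAR, P. and YILDIRIM, E. A. (2005). Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.* **126** 1–21.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

MCALLESTER, D. A. (1999). Some PAC-Bayesian theorems. *Mach. Learn.* **37** 355–363.

NIKOLOV, A. (2015). Randomized rounding for the largest simplex problem. In *Proc. 47th ACM Symp. Theory of Computing* 861–870.

ROUSSEEUW, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications* **B** 283–297. Reidel, Dordrecht.

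SCOTT, C. D. and NOWAK, R. D. (2006). Learning minimum volume sets. *J. Mach. Learn. Res.* **7** 665–704.

TITTERINGTON, D. M. (1975). Optimal design: Some geometrical aspects of *D*-optimality. *Biometrika* **62** 313–320.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
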